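# On Consistency for Prediction Error Methods When the Model Set Contains Unstable Predictors

Claude

*Autonomous unpublished manuscript*

ABSTRACT.

Consistency of prediction error and maximum likelihood estimates is usually proved by assuming that every predictor in the model set is stable. This assumption is removed here for compact sets of smooth, finite dimensional recursive predictors. The feedback is arbitrary, no ergodicity is assumed, and the data may grow polynomially.

The main inequality holds w.p.1 for all models simultaneously, after discarding those whose state exceeds a superpolynomial bound. The log likelihood per sample can exceed that of the true system by at most the sum of the predictor's positive Lyapunov exponents, measured along the observed record, plus a vanishing term. Using this sum as a penalty, with any weight above 1, makes the fitted predictions strongly consistent, provided that the true predictor is in the model set and has no positive exponent. A corresponding result holds for the quadratic criterion under a fourth moment bound.

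The constant 1 is sharp: every smaller weight fails for Gaussian ARMAX models with one redundant order. Even for a Gaussian first order moving average started at rest, unconstrained least squares fails with probability at least 0.39. The estimate is then attracted to points determined by the zeros of a random power series.

TABLE OF CONTENTS.

1. Introduction
2. Systems, models and identification criteria
3. A bound on overfitting
4. Consistency and identifiability
5. Linear models
6. Examples
7. Conclusions
8. References

Appendix. Proofs of the theorems

## 1. INTRODUCTION.

A model of a dynamic system is commonly obtained by running a family of predictors over recorded data and keeping the one that did best. The consistency problem is whether the winner approaches the true predictor as the record grows.

Ljung (1974) treated this problem under general feedback and without ergodicity. For a finite model set he needed no condition on the predictors. For a compact set he required that the derivative of the prediction with respect to the parameter, maximized over the whole set, be bounded in mean square. In his examples this is secured by admitting only exponentially stable predictors. He suggested that the obstacles to extending the finite result might be only technical. Uniform stability of the predictors has remained a standing hypothesis, see e.g. Ljung (1978).

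For nonlinear models the hypothesis is a serious restriction. Whether a recurrent network or a nonlinear moving average predictor is stable depends on both the parameter and the data. Outside the contractive region the Lipschitz constant of the criterion can grow exponentially with the record length, see Ribeiro et al. (2020).

For stationary ergodic data, Straumann-Mikosch (2006) require contraction only on the average. Wintenberger (2013) and Blasques et al. (2018) impose an empirical version of that condition as a constraint on the estimate. These conditions still involve the worst case over all states of the predictor. Chan-Tong (2010) study a local notion of invertibility, based on linearization along the true trajectory. McGoff-Nobel (2020) fit deterministic dynamical models to ergodic data, assuming that the whole family has zero entropy.

In this report the hypothesis is replaced by one number, $\Lambda_N(\theta)$, which is computed from the record. It is the empirical sum of the positive Lyapunov exponents of the predictor along its own trajectory. For smooth recursive predictors whose states do not blow up, the main inequality reads

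$$\frac1N\log\frac{\text{likelihood of the model }\theta}{\text{likelihood of the true system}}\ \le\ \Lambda_N(\theta)+o(1),$$

uniformly in $\theta$. It leads to consistent methods for model sets that may contain unstable and chaotic predictors. Only the true predictor has to be non-expanding. Linear models attain equality, and they also show that the unmodified method can fail. The obstacle met by Ljung is thus a real one.

The proof combines two known ideas. One is the covering argument behind the entropy inequality of Ruelle (1978), which has relatives in state estimation at limited bit rates, see Liberzon-Mitra (2018). The other is the analysis of penalized likelihood over countable sets by Barron-Cover (1991) and Zhang (2006). The new step is a causal code that follows every predictor, with a length determined by that predictor's own trajectory.

For stationary random dynamical systems, a link between dependence on the future and nonzero exponents is due to Ledrappier (1986) and Crauel (1993). For linear models the penalty reduces to the Jacobian term in the likelihood of Lii-Rosenblatt (1992). Lyapunov exponents have also been penalized in order to improve numerical training, see Engelken (2023).

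Chapter 2 defines the models and criteria. The main inequality is given in Chapter 3 and the consistency results in Chapter 4. Chapter 5 treats linear models and proves sharpness, and Chapter 6 contains nonlinear examples.

## 2. SYSTEMS, MODELS AND IDENTIFICATION CRITERIA.

### 2.1. System Description.

The data $\zeta(t)=(y(t),u(t))$, $t\ge1$, consist of an output vector and an input vector. They are adapted to increasing $\sigma$-algebras $\mathcal Y_t$. For the quadratic criterion we write

$$y(t)=\hat y(t|S)+e(t),\qquad \hat y(t|S)=E[y(t)\mid\mathcal Y_{t-1}].$$

For the likelihood criterion we assume that $y(t)$ has a conditional density $p_t^S$, given $\mathcal Y_{t-1}$, with respect to a fixed $\sigma$-finite measure $\nu$.

The input may be generated by any regulator, including an adaptive or randomized one. The only condition on the closed loop is

**(S)** W.p.1, $|\zeta(t)|$ grows at most polynomially in $t$.

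### 2.2. Models.

The parameter $\theta$ ranges over a compact set $D_M\subset\mathbb R^d$. The predictor has a state in $\mathbb R^n$ and is given by

$$x(t+1,\theta)=f\big(x(t,\theta),\zeta(t),\theta\big),\quad x(1,\theta)=x_1(\theta),\quad \hat y(t|\theta)=h\big(x(t,\theta),\theta\big).\tag{2.1}$$

The initial state may thus be fixed or estimated. We assume

**(M)** The function $f$ is continuous and has a derivative $f_x$ with respect to $x$. There is $a\ge1$ such that, for all $R\ge2$ and $|\zeta|\le R$, the functions $f,f_x,h,x_1$ are Lipschitz in $(x,\theta)$ on $\{|x|\le R\}\times D_M$, with constant $R^a$.

Distances are measured by $|x-x'|+|\theta-\theta'|$. For the likelihood criterion the model also specifies a positive density $p(y|x,\theta)$ of the next output, and we assume

**(L)** The Lipschitz bound in (M) also holds for $\log p(y|x,\theta)$ when $|y|\le R$, and for $\sqrt{p(\cdot|x,\theta)}$ as an element of $L^2(\nu)$.

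Gaussian densities with mean $h(x,\theta)$, and with a covariance parameter in a compact set of positive definite matrices, satisfy (L) after $a$ is increased. Neither (M) nor (L) concerns stability.

**Example 2.1 - Difference equations.** Consider the scalar ARMAX model

$$A(q^{-1})y(t)=B(q^{-1})u(t)+C(q^{-1})\varepsilon(t),\tag{2.2}$$

where $q^{-1}$ is the backward shift, $A(0)=C(0)=1$ and $B(0)=0$. The prediction is $y(t)-\varepsilon(t)$, and the state consists of the latest values of $y$, $u$ and $\varepsilon$. Condition (M) holds. The matrix $f_x$ is constant, and its nonzero eigenvalues are the reciprocals of the zeros of $C(z)$. □

Predictors whose state overflows are discarded. We put $R_N=N^{\log N}$ and

$$D_N=\{\theta\in D_M:\ |x(t,\theta)|\le R_N\text{ for all }t\le N\}.$$

This is a compact set, known from the data. A predictor with polynomially bounded state belongs to it for all large $N$.

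### 2.3. Identification Criteria.

The quadratic and likelihood criteria are

$$V_N(\theta)=\frac1N\sum_1^N|y(t)-\hat y(t|\theta)|^2,\qquad \ell_N(\theta)=-\frac1N\sum_1^N\log p\big(y(t)|x(t,\theta),\theta\big).$$

The same expressions with $\hat y(t|S)$ and $p^S_t$ are denoted by $V_N(S)$ and $\ell_N(S)$. The errors of a model are measured by

$$W_N(\theta)=\frac1N\sum_1^N|\hat y(t|\theta)-\hat y(t|S)|^2,$$

$$H_N(\theta)=\frac1N\sum_1^N\Big[1-\int\sqrt{p_t^S\;p(\cdot|x(t,\theta),\theta)}\;d\nu\Big].$$

The second is the mean squared Hellinger distance.

### 2.4. The Expansion Rate.

For a matrix $M$ with singular values $s_1,\dots,s_n$, let

$$\phi(M)=\sum_i\log\max(1,s_i).$$

This is the logarithm of the largest factor by which $M$ expands volumes of any dimension $0,\dots,n$. Hence $0\le\phi(MM')\le\phi(M)+\phi(M')$.

Let $J(t,\theta)=f_x(x(t,\theta),\zeta(t),\theta)$. Divide the record into $K=\lfloor(N-1)/m\rfloor$ blocks of length $m=\lceil\sqrt N\rceil$, and define the *expansion rate*

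$$\Lambda_N(\theta)=\frac1N\sum_{k=1}^K\phi\big(M_k(\theta)\big),\qquad M_k(\theta)=J(km,\theta)\cdots J((k-1)m+1,\theta).\tag{2.3}$$

It uses only the Jacobians that are already needed for the gradient of the criterion.

**Lemma 2.1.** Suppose that $\{J(t,\theta)\}$ is stationary and ergodic, with $E\log^+\|J\|<\infty$. Then $\Lambda_N(\theta)$ tends w.p.1 to the sum of its positive Lyapunov exponents. For a constant matrix with eigenvalues $\lambda_i$, the limit is $\sum\log^+|\lambda_i|$.

The proof is given in the appendix. Stationarity is not assumed in the general results below.

**Definition 2.1.** The model $\theta$ is *non-expanding* if, w.p.1, $\theta\in D_N$ for all large $N$ and $\Lambda_N(\theta)\to0$.

## 3. A BOUND ON OVERFITTING.

Put $r_N=N^{-1/2}\log^2N$.

**Theorem 3.1.** Assume (S), (M) and (L), and let $1/2\le\alpha\le1$. There is a constant $C$, depending only on the model set, such that w.p.1, for all large $N$ and all $\theta\in D_N$,

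$$\alpha\big[\ell_N(S)-\ell_N(\theta)\big]+2(1-\alpha)H_N(\theta)\le\Lambda_N(\theta)+Cr_N.\tag{3.1}$$

In particular,

$$\ell_N(S)-\ell_N(\theta)\le\Lambda_N(\theta)+Cr_N.\tag{3.2}$$

For the quadratic criterion no densities are needed.

**Theorem 3.2.** Assume (S), (M) and

$$E\big[|e(t)|^4\mid\mathcal Y_{t-1}\big]\le\mu_4\tag{3.3}$$

for a constant $\mu_4>0$. Let $\gamma,\tau>0$. Then w.p.1, for all large $N$ and all $\theta\in D_N$,

$$\big|V_N(\theta)-V_N(S)-W_N(\theta)\big|\le\gamma W_N(\theta)+\frac8\gamma\Big[\tau\Lambda_N(\theta)+\frac{\mu_4}\tau\Big].\tag{3.4}$$

The proofs are given in the appendix. In neither theorem does the system have to belong to the model set. Since the bounds hold for all $\theta$ at once, they apply to a local minimum, or to the result of any numerical search.

The mechanism is as follows. An estimate depends on the whole record, so its remote digits can store information about future innovations. An expanding predictor reads these digits out as time passes. The theorems show that it can do so at no more than $\Lambda_N$ nats per sample.

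## 4. CONSISTENCY AND IDENTIFIABILITY.

### 4.1. Main Results.

**Theorem 4.1.** Assume (S), (M) and (L). Let $\kappa>1$, and let $\theta(N)$ minimize

$$\ell_N(\theta)+\kappa\Lambda_N(\theta)\tag{4.1}$$

over $D_N$. There is a constant $C_\kappa$ such that w.p.1, for all large $N$ with $D_N$ nonempty,

$$H_N(\theta(N))+\Lambda_N(\theta(N))\le C_\kappa\Big\{\min_{\theta\in D_N}\big[\ell_N(\theta)-\ell_N(S)+\kappa\Lambda_N(\theta)\big]+2Cr_N\Big\}.\tag{4.2}$$

Suppose, in particular, that some non-expanding $\theta^0\in D_M$ gives the true conditional densities, or merely satisfies $\limsup[\ell_N(\theta^0)-\ell_N(S)]\le0$ w.p.1. Then

$$H_N(\theta(N))\to0\quad\text{and}\quad\Lambda_N(\theta(N))\to0\qquad\text{w.p.1.}$$

*Proof.* Choose $\alpha\in[1/2,1)$ with $\alpha\kappa>1$. Inequality (3.1) can be written

$$2(1-\alpha)H_N(\theta)+(\alpha\kappa-1)\Lambda_N(\theta)\le\alpha\big[\ell_N(\theta)-\ell_N(S)+\kappa\Lambda_N(\theta)\big]+Cr_N.$$

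Taking $\theta=\theta(N)$ gives (4.2). For the last assertion, bound the minimum by the value at $\theta^0$. □

**Theorem 4.2.** Assume (S), (M) and (3.3).

a) W.p.1, every sequence $\theta(N)\in D_N$ with

$$\Lambda_N(\theta(N))\to0,\qquad\limsup\big[V_N(\theta(N))-V_N(S)\big]\le0\tag{4.3}$$

satisfies $W_N(\theta(N))\to0$.

b) Suppose that some non-expanding $\theta^0\in D_M$ has $W_N(\theta^0)\to0$ w.p.1. Let $\kappa>16\sqrt{\mu_4}$, and let $\theta(N)$ minimize $V_N+\kappa\sqrt{\Lambda_N}$ over $D_N$. Then w.p.1 both (4.3) and $W_N(\theta(N))\to0$ hold.

*Proof.* Consider a realization for which (3.4) holds eventually for each rational pair $\gamma,\tau$.

For a), take $\gamma=1/2$. This gives $\limsup W_N(\theta(N))\le32\mu_4/\tau$, and $\tau$ is arbitrary.

For b), (3.4) shows that $V_N(\theta^0)-V_N(S)\to0$. Hence

$$V_N(\theta(N))+\kappa\sqrt{\Lambda_N(\theta(N))}\le V_N(S)+o(1).$$

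The right side is bounded, by the strong law for martingale differences. Thus $\Lambda_N(\theta(N))$ is bounded. If it had a limit point $L>0$, then (3.4) with $\gamma=1$ would give $\kappa\sqrt L\le8(\tau L+\mu_4/\tau)$ for all rational $\tau>0$. The infimum of the right side is $16\sqrt{\mu_4L}$, a contradiction. So (4.3) holds, and a) applies. □

Part a) also covers the ordinary, unpenalized estimate. If it fits as well as the true system, it can fail only by being expanding, and this can be checked from the data.

If the products of Jacobians decay exponentially, uniformly over the model set, then $\Lambda_N$ vanishes identically for large $N$. The methods above then reduce to the classical ones.

### 4.2. Convergence of the Parameters.

Under arbitrary feedback one cannot expect more than correct predictions on the data that actually occur. To identify the predictor itself, the experiment must be informative.

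Let the system be given by the model $\theta^0\in D_M$, and let $Z$ be a set of data values. We call the experiment *rich on $Z$* if, for each open ball $O$ that meets $Z$ and each $R$, there is $\delta>0$ such that for all $t$

$$P(\zeta(t)\in O\mid\mathcal Y_{t-1})\ge\delta\quad\text{on }\{|x(t,\theta^0)|\le R\}.\tag{4.4}$$

For example, this holds with $Z$ the whole space if the innovations are i.i.d. with positive density, and the input is bounded feedback plus independent i.i.d. noise with positive density.

Let $D_T$ be the set of $\theta$ for which the predictors $\theta$ and $\theta^0$, started in suitable states, give identical predictions for every data sequence with values in $Z$.

**Theorem 4.3.** Assume (S) and (M). Let $\hat y(t|S)=\hat y(t|\theta^0)$, and let the experiment be rich on $Z$. Then w.p.1 the following holds. If $\theta(N)\in D_N$ satisfies $W_N(\theta(N))\to0$, $\Lambda_N(\theta(N))\to0$ and

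$$\limsup\frac1N\sum_1^N\big[|x(t,\theta(N))|^2+|x(t,\theta^0)|^2\big]<\infty,\tag{4.5}$$

then every limit point of $\theta(N)$ belongs to $D_T$.

Under (L), the same holds with $H_N$ in place of $W_N$ and with densities in place of predictions throughout.

The proof is given in the appendix. The conclusion is System Identifiability in the sense of Ljung (1974), up to the choice of initial state.

## 5. LINEAR MODELS.

For a compact set of linear predictors whose matrices $J=f_x$ have spectral radius at most 1, Schur triangularization gives $\|J^k\|\le C(1+k)^{n-1}$ uniformly. Under (S), it follows that $D_N=D_M$ eventually and that $\sup_\theta\Lambda_N(\theta)\to0$.

If the system is in such a set and (3.3) holds, Theorem 4.2 a) shows that ordinary least squares satisfies $W_N\to0$. Zeros of $C(z)$ on the unit circle are therefore harmless under arbitrary feedback. For the open loop theory see Hannan-Deistler (1988). We now show that the unit circle cannot in general be crossed.

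Throughout this chapter, $e(t)$ is $N(0,\sigma^2)$ and independent of $\mathcal Y_{t-1}$. All signals of the system and of the models are zero for $t\le0$. We introduce the random power series

$$\mathcal E(z)=\sum_{t\ge1}e(t)z^{t-1},\qquad|z|<1.$$

**Theorem 5.1.** Let the system be $A_0y=B_0u+C_0e$, where $C_0$ has no zeros in $|z|\le1$, under any feedback satisfying (S). Consider Gaussian models (2.2) with $\theta=(A,B,C,s)$, where $s>0$ is the variance. W.p.1 the following statements hold.

a) The series $\mathcal E$ has zeros in $(0,1)$ that accumulate at 1. For any distinct such zeros $\rho_1,\dots,\rho_k$, put $P(z)=\prod(1-\rho_iz)$ and $Q(z)=\prod(1-z/\rho_i)$. The model

$$\theta=\big(PA_0,\ PB_0,\ QC_0,\ \sigma^2\textstyle\prod\rho_i^2\big)\tag{5.1}$$

has polynomially bounded state, and

$$\lim\big[\ell_N(S)-\ell_N(\theta)\big]=\lim\Lambda_N(\theta)=\sum_i\log(1/\rho_i).$$

b) Let $D_M$ be compact and contain the models (5.1) with $k=1$ for all $\rho_1\in[1-\delta,1]$, for some $\delta\in(0,1)$. If $0\le\kappa<1$, the minimizer of (4.1) has $\liminf H_N(\theta(N))>0$. The minimizer of $V_N$ has $\liminf W_N(\theta(N))>0$.

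The proof is given in the appendix. By a), inequality (3.2) is asymptotically attained, and every positive exponent counts in full. In b), the value $\rho_1=1$ gives a non-expanding true model, so Theorem 4.1 applies for every $\kappa>1$. The threshold is therefore exactly 1.

The failure does not require redundant parameters.

**Theorem 5.2.** Let $y(t)=e(t)+c_0e(t-1)$ with $|c_0|<1$. Let $c(N)$ minimize $V_N$ over all models $y(t)=\varepsilon(t)+c\,\varepsilon(t-1)$, $c\in\mathbb R$. Put

$$I=\{\rho:2\rho^2+c_0\rho<1\},\qquad v(\rho)=\rho^2\Big[1+\frac{(\rho+c_0)^2}{1-\rho^2}\Big].$$

W.p.1 one of the following holds.

- $\mathcal E$ has no zero in $I$, and $c(N)\to c_0$.
- $\mathcal E$ has a zero in $I$, and $c(N)$ tends to the finite set of points $-1/\rho$ for which $\rho$ minimizes $v$ among these zeros.

The second case has probability at least $\pi^{-1}\arccos\big(\tfrac13\sqrt{1-c_0^2}\big)>0.39$.

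The proof is given in the appendix.

*Remark.* On $I$ the series converges geometrically, so the outcome is essentially decided by the first observations. The false minima become exponentially narrow, and a numerical search on a long record is unlikely to find them. They are nevertheless the global minima, which are the subject of consistency theory.

## 6. EXAMPLES.

**Example 6.1 - Recurrent networks.** Let

$$x(t+1)=\tanh\big(Fx(t)+G\zeta(t)+b\big),\qquad\hat y(t)=Lx(t),$$

with weights and initial state in any compact set. Condition (M) holds. The state is bounded, so $D_N=D_M$ for large $N$ and (4.5) is automatic. The results of Chapters 3 and 4 apply without any contraction condition on $F$, and the model set may contain chaotic networks. □

**Example 6.2 - A nonlinear moving average.** Let

$$y(t)=e(t)+\beta_0\sin e(t-1),$$

where $e(t)$, $t\ge1$, are independent $N(0,1)$ and $e(0)$ is an unknown constant. The predictor is

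$$x(t+1)=\beta\sin(y(t)-x(t)),\qquad\hat y(t)=x(t).$$

Let $\theta=(\beta,x_1)$ range over any compact rectangle that contains the true value.

Since $\sup_x|f_x|=|\beta|$ for every $y$, one-step contraction conditions, including their empirical versions, require $|\beta|<1$. At the true parameter, however, $J(t)=-\beta_0\cos e(t)$. The Fourier series of $\log|\cos x|$ gives

$$E\log|\cos e(t)|=-\log2+\sum_{k\ge1}\frac{(-1)^{k+1}}k\exp(-2k^2)=-0.5579\ldots$$

By Lemma 2.1, the true model is non-expanding whenever $|\beta_0|\le1.747$.

The experiment is rich on $\mathbb R$. If $\theta\in D_T$, equality of the first predictions makes the two starting states equal, and equality of the second gives $\beta=\beta_0$. By Theorems 4.1 and 4.3, the minimizer of $\tfrac12V_N+\kappa\Lambda_N$, with $\kappa>1$, satisfies $\beta(N)\to\beta_0$ w.p.1 for all $|\beta_0|\le1.747$. This holds however large the rectangle is. □

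## 7. CONCLUSIONS.

For smooth recursive predictors, stability of the whole model set is not needed for consistent identification. The gain from fitting the noise is bounded by the expansion rate of the fitted predictor along the record. Charging for that rate restores consistency under arbitrary feedback, and for the likelihood criterion the critical weight is 1.

The case $\kappa=1$ has not been decided, and nonsmooth predictors are not covered. If the true predictor is itself expanding, the bounds (3.1), (3.4) and (4.2) remain valid, but consistency is not asserted.

## 8. REFERENCES.

Barron, A.R., and Cover, T.M. (1991). Minimum Complexity Density Estimation. IEEE Trans. Inform. Theory, 37, 1034-1054.

Blasques, F., Gorgi, P., Koopman, S.J., and Wintenberger, O. (2018). Feasible Invertibility Conditions and Maximum Likelihood Estimation for Observation-Driven Models. Electron. J. Statist., 12, 1019-1052.

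Chan, K.S., and Tong, H. (2010). A Note on the Invertibility of Nonlinear ARMA Models. J. Statist. Plann. Inference, 140, 3709-3714.

Crauel, H. (1993). Non-Markovian Invariant Measures are Hyperbolic. Stochastic Process. Appl., 45, 13-28.

Engelken, R. (2023). Gradient Flossing: Improving Gradient Descent through Dynamic Control of Jacobians. Advances in Neural Information Processing Systems, 36.

Hannan, E.J., and Deistler, M. (1988). The Statistical Theory of Linear Systems. Wiley, New York.

Ledrappier, F. (1986). Positivity of the Exponent for Stationary Sequences of Matrices. Lecture Notes in Math., 1186, 56-73.

Liberzon, D., and Mitra, S. (2018). Entropy and Minimal Bit Rates for State Estimation and Model Detection. IEEE Trans. Automat. Control, 63, 3330-3344.

Lii, K.S., and Rosenblatt, M. (1992). An Approximate Maximum Likelihood Estimation for Non-Gaussian Non-Minimum Phase Moving Average Processes. J. Multivariate Anal., 43, 272-299.

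Ljung, L. (1974). On Consistency for Prediction Error Identification Methods. Report 7405, Division of Automatic Control, Lund Institute of Technology.

Ljung, L. (1978). Convergence Analysis of Parametric Identification Methods. IEEE Trans. Automat. Control, 23, 770-783.

McGoff, K., and Nobel, A.B. (2020). Empirical Risk Minimization and Complexity of Dynamical Models. Ann. Statist., 48, 2031-2054.

Ribeiro, A.H., Tiels, K., Umenberger, J., Schön, T.B., and Aguirre, L.A. (2020). On the Smoothness of Nonlinear System Identification. Automatica, 121. arXiv:1905.00820.

Ruelle, D. (1978). An Inequality for the Entropy of Differentiable Maps. Bol. Soc. Brasil. Mat., 9, 83-87.

Straumann, D., and Mikosch, T. (2006). Quasi-Maximum-Likelihood Estimation in Conditionally Heteroscedastic Time Series: A Stochastic Recurrence Equations Approach. Ann. Statist., 34, 2449-2495.

Wintenberger, O. (2013). Continuous Invertibility and Stable QML Estimation of the EGARCH(1,1) Model. Scand. J. Statist., 40, 846-867.

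Zhang, T. (2006). From ε-Entropy to KL-Entropy: Analysis of Minimum Information Complexity Density Estimation. Ann. Statist., 34, 2180-2210.

## APPENDIX. PROOFS OF THE THEOREMS.

### A.1. Proof of Lemma 2.1.

Put $\phi_l=\phi(J(l)\cdots J(1))$. By the subadditive ergodic theorem, applied also to the exterior powers, $\phi_l/l$ tends w.p.1 to $\lambda^+=\inf_lE\phi_l/l$, and this is the sum of the positive exponents. Since $N\Lambda_N\ge\phi_{Km}$ and $Km/N\to1$, we have $\liminf\Lambda_N\ge\lambda^+$.

Fix $l$ and cut the time axis at multiples of $l$. Each $M_k$ is a product of complete pieces of length $l$ and at most $2l$ single factors. There are $o(N)$ single factors in all. For any $b$, their contribution to $N\Lambda_N$ is at most

$$b\cdot o(N)+\sum_{t\le N}\phi(J(t))\,1\{\phi(J(t))>b\}.$$

By the ergodic theorem, and letting $b\to\infty$, that contribution is $o(N)$. The ergodic theorem for the complete pieces now gives $E\limsup\Lambda_N\le E\phi_l/l$. Taking the infimum over $l$ and using the lower bound proves convergence. For a constant matrix, apply the spectral radius formula to the exterior powers. □

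### A.2. A Shadowing Lemma.

In A.2-A.5 we write $B=(R_N+1)^a$ and $\Gamma=(2B)^{m+1}$. Thus $\log\Gamma=O(Nr_N)$.

**Lemma A.1.** Assume (S) and (M). Let $\psi_t(x,\theta)$ be $\mathcal Y_t$-measurable random functions, continuous in $(x,\theta)$. Suppose that

$$E[\exp\psi_t(X,\theta)\mid\mathcal Y_{t-1}]\le1\tag{A.1}$$

for each $\theta$ and each $\mathcal Y_{t-1}$-measurable $X$. Then w.p.1, for all large $N$ and every $\theta\in D_N$, there are $\bar\theta\in D_M$ and $\bar x(1),\dots,\bar x(N)$ such that

$$|x(t,\theta)-\bar x(t)|+|\theta-\bar\theta|\le\Gamma^{-3},\qquad t\le N,\tag{A.2}$$

$$\frac1N\sum_1^N\psi_t(\bar x(t),\bar\theta)\le\Lambda_N(\theta)+Cr_N.\tag{A.3}$$

The constant $C$ depends only on the model set.

*Proof.* We construct a finite, nonrandom set of codes. Each code defines a causal state sequence, and every $\theta$ is followed closely by a code of sufficiently large weight.

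**The codes.** Let $\epsilon=\Gamma^{-4}$ and $\eta=\Gamma^{-6}$. Choose an $\eta$-net $\mathcal N\subset D_M$ with $\log\#\mathcal N=O(\log\Gamma)$, and put $j_*=\lceil(10\sqrt n\,B^m)^n\rceil$. A code is a sequence

$$c=(\bar\theta,j_1,\dots,j_K),\qquad\bar\theta\in\mathcal N,\quad j_k\in\{1,\dots,j_*\}.$$

Its weight is

$$w_c=\frac1{\#\mathcal N}\prod_{k=1}^K\frac1{j_k(1+\log j_*)}.$$

Since $\sum_{j\le j_*}1/j\le1+\log j_*$, we have $\sum_cw_c\le1$.

Given $c$, start at $\bar x(1)=x_1(\bar\theta)$ and run (2.1) with parameter $\bar\theta$. At each time $km+1$, $1\le k\le K$, reset the state as follows. Let $x^-$ be the value produced by the recursion. Let $\bar M_k$ be the product of the Jacobians along $\bar x$ in block $k$. With $\mathbb B$ the closed unit ball, list in lexicographic order the points of the lattice $(\epsilon/\sqrt n)\mathbb Z^n$ that lie in

$$x^-+\epsilon\bar M_k\mathbb B+2\epsilon\mathbb B.\tag{A.4}$$

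The list is finite. It is nonempty because every point of $\mathbb R^n$ is within $\epsilon/2$ of the lattice. Take $\bar x(km+1)$ to be entry number $j_k$, or the first entry if the list is too short.

For a fixed code, $\bar x(t)$ is $\mathcal Y_{t-1}$-measurable. By (A.1) and Markov's inequality, the bound

$$\sum_1^N\psi_t(\bar x(t),\bar\theta)\le\log(1/w_c)+2\log N\tag{A.5}$$

fails with probability at most $w_c/N^2$. By the Borel-Cantelli lemma, w.p.1 it holds for all codes when $N$ is large. By (S) we may also suppose that $|\zeta(t)|\le R_N$ for $t\le N$. The rest of the proof is deterministic.

**Choice of a code.** Let $\theta\in D_N$, and choose $\bar\theta\in\mathcal N$ within $\eta$ of it. The initial states differ by at most $B\eta\le\epsilon$.

Suppose that the states differ by at most $\epsilon$ at the start of block $k$. Let $\delta_i$ be the difference $x-\bar x$ after $i$ steps, before any reset. As long as $|\delta_i|\le1$, both states lie in the ball of radius $R_N+1$, and (M) gives $|\delta_{i+1}|+\eta\le2B(|\delta_i|+\eta)$. By induction,

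$$|\delta_i|+\eta\le2\epsilon(2B)^i\le\Gamma^{-3},\qquad0\le i\le m.\tag{A.6}$$

The Jacobians along both trajectories have norm at most $B$. If $\bar J_i$ denotes the Jacobian along $\bar x$, Taylor's formula gives

$$|\delta_{i+1}-\bar J_i\delta_i|\le B\eta+B|\delta_i|^2\le2B\Gamma^{-6}.$$

Since $2mB^m\le\Gamma$, it follows that

$$|\delta_m-\bar M_k\delta_0|\le2mB^m\Gamma^{-6}\le\epsilon.$$

Consequently a lattice point nearest to $x(km+1,\theta)=x^-+\delta_m$ belongs to (A.4). Let $j_k$ be its number in the list. After the reset the states again differ by at most $\epsilon$, and the induction continues. Inequality (A.6), applied also to the final incomplete block, proves (A.2).

**The weight of this code.** Corresponding Jacobians differ by at most $B\Gamma^{-3}$. Hence

$$\|M_k(\theta)-\bar M_k\|\le mB^m\Gamma^{-3}\le1,$$

and the singular values satisfy $\bar s_i\le s_i+1$.

The lattice cubes centred at the points of the list have disjoint interiors and volume $(\epsilon/\sqrt n)^n$. They lie in a box, aligned with the axes of the ellipsoid $\bar M_k\mathbb B$, whose half sides are $\epsilon(\bar s_i+3)\le5\epsilon\max(1,s_i)$. Comparing volumes gives

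$$j_k\le(10\sqrt n)^n\exp\phi(M_k(\theta))\le j_*.$$

The chosen sequence is therefore a valid code, and

$$\log(1/w_c)\le N\Lambda_N(\theta)+\log\#\mathcal N+K\big[n\log(10\sqrt n)+\log(1+\log j_*)\big].$$

The last two terms are $O(Nr_N)$. Inserting this in (A.5) proves (A.3). □

### A.3. Proof of Theorem 3.1.

Write $q=p(\cdot|x,\theta)$ and $A_t=\int\sqrt{p_t^Sq}\,d\nu$. Put

$$\psi_t(x,\theta)=\alpha\log\frac{q(y(t))}{p_t^S(y(t))}+2(1-\alpha)(1-A_t).$$

Where $p>0$ we have $q^\alpha p^{1-\alpha}=(\sqrt{pq})^{2(1-\alpha)}q^{2\alpha-1}$. For $\mathcal Y_{t-1}$-measurable $x$, Hölder's inequality therefore gives

$$E\Big[\Big(\frac{q(y(t))}{p_t^S(y(t))}\Big)^\alpha\,\Big|\,\mathcal Y_{t-1}\Big]\le A_t^{2(1-\alpha)}\le\exp\{-2(1-\alpha)(1-A_t)\}.$$

Thus (A.1) holds. By (L) and (A.2), replacing $(\bar x(t),\bar\theta)$ by $(x(t,\theta),\theta)$ changes $\psi_t$ by at most $2B\Gamma^{-3}=o(r_N)$. Then (A.3) becomes (3.1). □

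### A.4. Proof of Theorem 3.2.

With $\Delta(t)=\hat y(t|\theta)-\hat y(t|S)$ we have

$$V_N(\theta)-V_N(S)-W_N(\theta)=-\frac2N\sum_1^Ne(t)^T\Delta(t).\tag{A.7}$$

Let $e'(t)$ be $e(t)1\{|e(t)|^2\le\tau\}$ minus its conditional mean, and let $e''=e-e'$. The conditional second moment of $e''(t)$ is at most $\mu_4/\tau$, and its conditional fourth moment is at most $16\mu_4$. By the strong law for martingale differences,

$$\limsup\frac1N\sum_1^N|e''(t)|^2\le\mu_4/\tau\qquad\text{w.p.1.}\tag{A.8}$$

Likewise, $V_N(S)$ is bounded w.p.1.

By Hoeffding's lemma, (A.1) holds for

$$\psi_t(x,\theta)=\lambda e'(t)^T\big[h(x,\theta)-\hat y(t|S)\big]-\tfrac12\lambda^2\tau\,\big|h(x,\theta)-\hat y(t|S)\big|^2.$$

Take $\lambda=\pm\gamma/(4\tau)$. Let $\bar\Delta(t)=h(\bar x(t),\bar\theta)-\hat y(t|S)$, and let $\bar W$ be its mean square. Lemma A.1 gives

$$\pm\frac2N\sum e'^T\bar\Delta\le\frac\gamma4\bar W+\frac{8\tau}\gamma\big[\Lambda_N(\theta)+Cr_N\big].$$

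Moreover,

$$\frac2N\Big|\sum e''^T\bar\Delta\Big|\le\frac\gamma4\bar W+\frac4{\gamma N}\sum|e''|^2.$$

By (A.2), $|\Delta(t)-\bar\Delta(t)|\le\Gamma^{-2}$. Hence $\bar W\le2W_N(\theta)+2\Gamma^{-4}$, and replacing $\Delta$ by $\bar\Delta$ changes (A.7) by at most $2\Gamma^{-2}\sqrt{V_N(S)}$. Adding these bounds and using (A.8), the modulus of (A.7) is at most

$$\gamma W_N(\theta)+\frac{8\tau}\gamma\Lambda_N(\theta)+\frac{4\mu_4}{\gamma\tau}+o(1),$$

uniformly in $\theta\in D_N$. This proves (3.4). □

### A.5. Proof of Theorem 4.3.

Consider the countable family of functions $g(X)=\max(0,1-|X-X_0|/b)$ on $\mathbb R^{2n}$, with $X_0$ and $b>0$ rational. Consider also the open balls $O$ of data values with rational centre and radius. Put

$$\xi(t)=1\{\zeta(t)\in O\}-P(\zeta(t)\in O\mid\mathcal Y_{t-1}).$$

For rational $\lambda>0$, Hoeffding's lemma shows that

$$\psi_t(x,\theta)=-\lambda\,g\big(x,x(t,\theta^0)\big)\,\xi(t)-\lambda^2/8$$

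satisfies (A.1). Fix a realization for which Lemma A.1 holds for all these choices, and (4.4) holds for all these balls that meet $Z$ and all integers $R$.

Let $\theta(N)$ be as in the theorem, and write $X(t)=(x(t,\theta(N)),x(t,\theta^0))$. Since $g$ is Lipschitz, $\Lambda_N(\theta(N))\to0$, and $\lambda$ may be arbitrarily small,

$$\liminf\frac1N\sum_1^Ng(X(t))\xi(t)\ge0.\tag{A.9}$$

Let $\theta^*$ be a limit point. By (4.5), there is a subsequence along which $\theta(N)\to\theta^*$ and the empirical distributions $\pi_N$ of $X(1),\dots,X(N)$ converge weakly to a probability measure $\pi$. Let $\Sigma$ be its support. We have

$$\int\min\big(1,|h(x,\theta(N))-h(x',\theta^0)|^2\big)\,d\pi_N\le W_N(\theta(N))\to0.$$

The integrands are bounded and converge locally uniformly. Therefore

$$h(x,\theta^*)=h(x',\theta^0)\qquad\text{for }(x,x')\in\Sigma.\tag{A.10}$$

Next take $(x,x')\in\Sigma$ and $\zeta\in Z$. Let $U$ be any closed ball of positive radius centred at

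$$X^+=\big(f(x,\zeta,\theta^*),\,f(x',\zeta,\theta^0)\big).$$

By continuity we can choose $g$ with $g(x,x')>0$, and $O\ni\zeta$, with the following property. For large $N$ in the subsequence, $g(X(t))>0$ and $\zeta(t)\in O$ imply $X(t+1)\in U$. Hence

$$\pi_N(U)\ge\frac1N\sum_1^Ng(X(t))\,1\{\zeta(t)\in O\}-\frac1N.$$

The support of $g$ is bounded, so (4.4) and (A.9) give

$$\pi(U)\ge\limsup\pi_N(U)\ge\delta\int g\,d\pi>0.$$

Thus $X^+\in\Sigma$. A pair of predictors started in $\Sigma$ stays there for every data sequence in $Z$, and by (A.10) their predictions agree. So $\theta^*\in D_T$.

For the likelihood version, replace $h$ by the continuous map $(x,\theta)\mapsto\sqrt{p(\cdot|x,\theta)}\in L^2(\nu)$ and $W_N$ by $2H_N$. □

### A.6. Proof of Theorem 5.1.

Below, $\oint$ denotes the mean over the unit circle.

**Lemma A.2.** W.p.1 the following holds for all real rational functions $G$ without poles on the unit circle. If $G\mathcal E$ is analytic in $|z|<1$, with expansion $\sum_{t\ge1}\varepsilon(t)z^{t-1}$, then

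$$\frac1N\sum_1^N\varepsilon(t)^2\to\sigma^2\oint|G|^2.$$

*Proof.* Fix a realization for which all sample autocovariances of $e$ converge to their expected values. The function $G$ has a Laurent expansion $\sum g_kz^k$ around the unit circle, with exponentially decaying coefficients. Multiplying the two series in an annulus just inside the circle gives $\varepsilon(t)=\sum_kg_ke(t-k)$.

If this sum is truncated to $|k|\le l$, its mean square tends to $\sigma^2\sum_{|k|\le l}g_k^2$. The root mean square of $e(t-k)$ over $t\le N$ is at most a constant times $\sqrt{1+|k|}$, uniformly in $N$. By Minkowski's inequality, the truncation error therefore tends to zero as $l\to\infty$, uniformly in $N$. Parseval's formula completes the proof. □

*Part a).* The variance of $\mathcal E(\rho)$ is $\sigma^2/(1-\rho^2)$. We can therefore choose $\rho_j\uparrow1$ with $P(\mathcal E(\rho_j)>j)\to1/2$. The event $\limsup_{\rho\uparrow1}\mathcal E(\rho)=\infty$ then has probability at least $1/2$. It is a tail event, so its probability is 1. By symmetry the lower limit is $-\infty$. Hence zeros accumulate at 1.

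The residuals of the model (5.1) satisfy $QC_0\varepsilon=PC_0e$, whatever the feedback. Their generating function is $(P/Q)\mathcal E$, which is analytic in the disc. On the unit circle $|P/Q|=\prod\rho_i$. By Lemma A.2, $V_N(\theta)\to\sigma^2\prod\rho_i^2$. In particular $\varepsilon(t)=O(\sqrt t)$, so the state is polynomially bounded. Since

$$\ell_N(\theta)=\tfrac12\log(2\pi s)+V_N(\theta)/(2s),\tag{A.11}$$

we obtain $\ell_N(S)-\ell_N(\theta)\to\sum\log(1/\rho_i)$. By Example 2.1 and the deterministic case of Lemma 2.1, $\Lambda_N(\theta)$ has the same limit.

*Part b).* Choose a zero $\rho\in(1-\delta,1)$, and compare the estimate with the corresponding model. For the minimizer of $V_N$, the triangle inequality gives

$$\sqrt{W_N(\theta(N))}\ge\sqrt{V_N(S)}-\sqrt{V_N(\theta(N))}\ge\sigma(1-\rho)-o(1).$$

For the minimizer of (4.1), the comparison gives

$$\limsup\big[\ell_N(\theta(N))-\ell_N(S)\big]\le-(1-\kappa)\log(1/\rho)<0.\tag{A.12}$$

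Suppose that $H_N(\theta(N))\to0$ along a subsequence. For normal densities with variances $\sigma^2$ and $s$, whose means differ by $\Delta$,

$$\int\sqrt{pq}=\Big(\frac{2\sigma\sqrt s}{\sigma^2+s}\Big)^{1/2}\exp\Big(-\frac{\Delta^2}{4(\sigma^2+s)}\Big).$$

Thus, along the subsequence, $s\to\sigma^2$, and for each $b>0$ the fraction of times with $|\Delta(t)|>b$ tends to zero. Since $N^{-1}\sum e(t)^4$ is bounded, those times contribute $o(1)$ to $V_N(S)$. The triangle inequality over the remaining times gives $\liminf\sqrt{V_N(\theta(N))}\ge\sigma-b$. As $b$ is arbitrary, (A.11) contradicts (A.12). □

### A.7. Proof of Theorem 5.2.

The criterion is a nonnegative polynomial in $c$, so a minimizer exists. Put $\Phi(z)=\sigma^2|1+c_0z|^2$ and

$$\bar V(c)=\oint\frac{\Phi}{|1+cz|^2}.$$

Direct calculation gives $\bar V(\pm1)=\infty$ and

$$\bar V(c)=\sigma^2\Big[1+\frac{(c-c_0)^2}{1-c^2}\Big]\quad(|c|<1),\qquad\bar V(-1/\rho)=\sigma^2v(\rho)\quad(0<|\rho|<1).$$

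Call $c$ admissible if $|c|<1$, or if $|c|>1$ and $\mathcal E(-1/c)=0$. The residuals have generating function $(1+c_0z)\mathcal E(z)/(1+cz)$. By Lemma A.2,

$$V_N(c)\to\bar V(c)\qquad\text{for every admissible }c.\tag{A.13}$$

In particular, $V_N(c(N))$ is bounded. Consider a subsequence along which $c(N)\to c^*\in[-\infty,\infty]$.

**Limits outside the unit interval.** Solving the recursion gives

$$\varepsilon(N)=(-c)^{N-1}\sum_{t=1}^Ny(t)(-1/c)^{t-1}.$$

At $c=c(N)$ the left side is $O(\sqrt N)$. The partial sums converge locally uniformly in the disc to $(1+c_0z)\mathcal E(z)$. If $|c^*|>1$, it follows that $\mathcal E(-1/c^*)=0$. Since $\mathcal E(0)=e(1)\ne0$, the limit $c^*$ is finite.

**A lower bound.** Let $G=\sum g_kz^k$ be a real, even trigonometric polynomial. Put $w(t)=\sum g_ky(t-k)$ for $t\le N$, and $w(N+1)=0$. Since $y(t)=\varepsilon(t)+c\,\varepsilon(t-1)$,

$$\sum_1^Nw(t)y(t)=\sum_1^N\varepsilon(t)\big[w(t)+c\,w(t+1)\big].$$

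Schwarz's inequality and the convergence of the sample autocovariances give, along the subsequence,

$$\Big(\oint G\Phi\Big)^2\le\liminf V_N(c(N))\cdot\oint G^2|1+c^*z|^2\Phi.$$

By uniform approximation we may take $G=(|1+c^*z|^2+b)^{-1}$ with $b>0$. The last integral is then at most $\oint G\Phi$. Letting $b\downarrow0$ yields

$$\liminf V_N(c(N))\ge\bar V(c^*).$$

This excludes $c^*=\pm1$, so $c^*$ is admissible. By (A.13) it minimizes $\bar V$ over the admissible set.

**The minimizers.** On $(-1,1)$ the unique minimum is $\bar V(c_0)=\sigma^2$. For $|\rho|<1$, the inequality $v(\rho)<1$ is equivalent to $|\rho(\rho+c_0)|<1-\rho^2$, and hence to $\rho\in I$. Equality holds only at the endpoints $\rho_\pm$ of $I$. They lie in $(-1,1)$, and w.p.1 they are not zeros of $\mathcal E$. Since $\mathcal E$ has finitely many zeros in $I$, the two alternatives follow.

**The probability.** We have $\rho_+\rho_-=-1/2$ and $\rho_++\rho_-=-c_0/2$. The centred Gaussian variables $\mathcal E(\rho_+)$ and $\mathcal E(\rho_-)$ therefore have correlation

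$$\frac{\sqrt{(1-\rho_+^2)(1-\rho_-^2)}}{1-\rho_+\rho_-}=\tfrac13\sqrt{1-c_0^2}.$$

They have opposite signs with probability $\pi^{-1}\arccos\big(\tfrac13\sqrt{1-c_0^2}\big)$, and in that event $\mathcal E$ has a zero in $I$. □
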